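# Pipeline Parallel Optimization without the Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pipeline model of Colin, Dos Santos and Scaman, regularity is assumed of the whole objective, while each computing unit differentiates only its own layer. The chain rule connects the two, and for Lipschitz layers it can fail at every input. We study what optimization costs in that case, for networks of depth $\Delta$ whose layers are $2$-Lipschitz and whose sub-networks are $M$-Lipschitz. We prove that, in high dimension, every randomized procedure needs time $\Omega(\Delta M^4R^2/\varepsilon^2)$ to reach precision $\varepsilon$ from distance $R$. This holds even if the objective is smooth and convex and the units return entire Clarke Jacobians. We then introduce *Pipeline Parallel Residual Probing* (PPRP), a gradient estimator whose cost is dimension-free and polynomial in the depth, on a class where noisy backpropagation has exponential variance. PPRP matches the lower bound for smooth convex objectives at small $\varepsilon$, and is within a factor $O(\Delta\log(MR/\varepsilon))$ of it for all convex objectives. In particular, smooth problems with non-smooth layers gain a linear speed-up from parallelism across layers.

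## 1 Introduction

Pipeline parallelism assigns each layer of a model to its own computing unit. Colin, Dos Santos and Scaman [1] proposed an oracle model for this setting. For a convex $\beta$-smooth objective they obtain the time $\Theta(\Delta\sqrt{\beta R^2/\varepsilon})$. For a convex $L$-Lipschitz objective on $\mathbb R^d$, their randomized smoothing algorithm PPRS takes time
$$O\Big(\big(\tfrac{RL}{\varepsilon}\big)^2+\tfrac{RL}{\varepsilon}\Delta d^{1/4}\Big).\tag{1}$$

Both upper bounds take for granted that multiplying the subgradients of the layers gives a subgradient of the objective. Random perturbations of the input do not guarantee this. If one layer is $\theta\mapsto(\theta,0)$, the next one is only evaluated on a hyperplane, where it may have no point of differentiability. Perturbing the activations too restores the chain rule, but for a different network, whose gradients can be exponentially large in the depth.

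We therefore ask: *how long does it take to minimize a convex function, given exact first-order access to its Lipschitz layers?* We show that exact local information behaves like noisy global information, with a variance of order $\Delta M^4$ per unit of time. No procedure avoids this noise, and a procedure quite different from backpropagation attains this level.

**Related work.** Clarke's chain rule is only an inclusion [2]. Guarantees for non-smooth automatic differentiation therefore restrict the layers. Kakade and Lee [3] compute Clarke subgradients of qualified piecewise analytic programs. Bolte and Pauwels [4] show that backpropagation is correct at almost every input for path differentiable layers, and its arithmetic cost is studied in [5]. That class contains the semi-algebraic Lipschitz maps, so the analysis of PPRS is unaffected for ReLU networks. Zhang and Lan [6] treat convex monotone layers. For arbitrary Lipschitz maps, the chain rule of Ambrosio and Dal Maso [7] uses derivatives along tangent spaces, which a backward pass does not provide.

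Complexity results for general Lipschitz objectives, parallel [8] or sequential [9, 10], assume an oracle for the whole function, and the recent analysis of PipeDream [11] assumes block gradients of a smooth objective. Forward passes alone give a guarantee of $O(d(RL/\varepsilon)^2)$ evaluations [12]. We know of no earlier dimension-free guarantee polynomial in the depth for our setting, and of no lower bound that accounts for the failure of the chain rule.

Several of our tools are borrowed. Penalizing the residuals of the layers is the idea of the method of auxiliary coordinates [13]. Sampling a gradient on a segment to recover a finite difference is used in [9]. Our inner loop is Blackwell's approachability strategy [14]. Lemma 2 is a Gaussian form of quantitative differentiation [15, 16]. Lipschitz functions with maximal Clarke subdifferentials are studied in [17].

## 2 Pipeline setting with Lipschitz layers

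**Optimization problem.** We consider sequential computation graphs with layers $f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$ for $1\le i\le\Delta$, where $d_0=d$ and $d_\Delta=1$. The objective $f=f_\Delta\circ\dots\circ f_1$ has a minimizer $\theta^*$ with $\|\theta^*\|\le R$. All norms are Euclidean. We write $f^\gamma(\theta)=\mathbb E f(\theta+\gamma X)$ with $X\sim\mathcal N(0,I)$.

**Regularity assumptions.** For $\ell,M\ge1$, the network is *$(\ell,M)$-stable* if every layer is $\ell$-Lipschitz and every sub-network $f_j\circ\dots\circ f_i$ is $M$-Lipschitz. For differentiable layers, the second condition says that backpropagated gradients never explode. As in [1], we consider two assumptions on the objective:

- **(A1)** $f$ is convex and $L$-Lipschitz, where we may take $L\le M$.
- **(A2)** $f$ is convex and $\beta$-smooth.

**Pipeline procedures.** In one unit of time, each unit $i$ performs at most one of the following operations, at any point $u$.

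1. **Forward pass:** compute $f_i(u)$.
2. **Backward pass:** compute $J^\top v$ for a chosen vector $v$. Here $J=Df_i(u)$ if $f_i$ is differentiable at $u$. Otherwise $J$ is some element of the Clarke Jacobian, the convex hull of the limits of $Df_i(u')$ as $u'\to u$.

Memory is shared, arithmetic is exact, and all other operations are free. This is how time is counted for PPRS in [1]. Procedures know the widths and the constants above, may be randomized, and obey no span restriction. A procedure *reaches precision* $\varepsilon$ if its output satisfies $\mathbb Ef(\theta)-f(\theta^*)\le\varepsilon$.

## 3 Lower bound

**Theorem 1 (Lower bound for Lipschitz layers).** *Let $M\ge4$, $\Delta\ge4\log_2M$, $L\le M$ and $0<\varepsilon\le10^{-5}\min\{LR,\beta R^2\}$. Any procedure that reaches precision $\varepsilon$ on all $(2,M)$-stable networks of depth $\Delta$ and input dimension $d$ satisfying both (A1) and (A2) requires time*
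$$\Omega\Big(\min\Big\{\frac{\Delta M^4R^2}{\varepsilon^2},\ d\Big\}\Big),\tag{2}$$
*and $\Delta$ times that many passes in total. This remains true if every pass returns the value, the whole Clarke Jacobian, and the derivative when it exists.*

The proof approximates the mean of $n$ linear forms by medians of finer and finer grids. Locally, a median is typically equal to a single one of the forms, up to a constant. We assemble these medians into one Lipschitz function, equal to the mean on a hyperplane and with an uninformative subdifferential there. A pass then reveals only a few of the $n$ forms. The details are in Appendix A.

For $M=L=4$ and $d\approx\Delta R^2/\varepsilon^2$, the bound (2) exceeds (1) by a factor of order $\Delta$ as $\varepsilon\to0$. Theorem 1 also shows that smoothness of the objective alone does not allow acceleration.

**Remark 1.** If only the objective is constrained, as in [1], then two Lipschitz layers already force time $\Omega(d)$ at a constant value of $RL/\varepsilon$. See the end of Appendix A.

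## 4 An algorithm with optimal leading term

### 4.1 Noisy backpropagation

The obvious remedy is to add small Gaussian noise to the input of every layer. Stability does not control the variance of the result. Take $f_1(\theta)=(\theta,0)$, $f_\Delta(y,s)=y$, and in between
$$f_i(y,s)=\Big(y+\tfrac12\min\{|s|,\operatorname{dist}(y,\rho\mathbb Z)\},\ 0\Big).$$
This network is $(\frac32,\frac32)$-stable and computes $f(\theta)=\theta$. Fix any positive noise levels and let $\rho\to0$. The backpropagated derivative converges in law to a product of $\Delta-2$ independent variables uniform on $\{\frac12,\frac32\}$. Its second moment tends to $(5/4)^{\Delta-2}$.

### 4.2 Gradient estimation by residual probing

Let $E=\mathbb R^{d_0}\times\dots\times\mathbb R^{d_\Delta}$. The *trajectory map* $h:\mathbb R^d\to E$ has blocks $h_0=\mathrm{id}$ and $h_j=f_j\circ\dots\circ f_1$. For $p\in E$, let $\Pi p$ be $p$ with its block $0$ set to zero, and let $|p|=\sum_{j\ge1}\|p_j\|$. The *residuals* are
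$$q_i(z)=\|z_i-f_i(z_{i-1})\|,\qquad Q=\sum_{i=1}^\Delta q_i .$$
They vanish on trajectories. At almost every $z$, the gradient $\nabla q_i(z)$ has only two possibly non-zero blocks:
$$\big(\nabla q_i\big)_{i}=\omega,\qquad\big(\nabla q_i\big)_{i-1}=-Df_i(z_{i-1})^\top\omega,\qquad \omega=\frac{z_i-f_i(z_{i-1})}{q_i(z)}.\tag{3}$$
Unit $i$ computes it with one forward and one backward pass.

Fix $\Delta$ equally spaced points $\alpha_1,\dots,\alpha_\Delta$ on the circle $\{a\in\mathbb R^3:\sum_la_l=\sum_la_l^2=1\}$, and let $K_*=\lceil40\ell^2M^2\Delta^2\rceil$.

> **Algorithm 1: Pipeline Parallel Residual Probing**
>
> **Input:** point $\theta$, smoothing $\gamma$, samples $K$, sweeps $J$, resolution $\nu$.
>
> 1. Draw $U$ uniformly in $[0,\nu^{-7}]$, set $r=\gamma e^{-U/2}$, and draw $x\sim\mathcal N(\theta,(\gamma^2-r^2)I)$.
> 2. Set $p=(0,\dots,0,1)\in E$.
> 3. For $j=0,\dots,J-1$, as long as $|p|>0$, perform a *sweep*:
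>    - Set $K_j=K_*+\lceil K/2^j\rceil$, $c=M|p|$ and $y=0\in E$.
>    - For $k=1,\dots,K_j$, perform a *probe*. Draw independently $X_1,X_2,X_3\sim\mathcal N(0,I_d)$ and, for each $i$, $t_i$ uniform in $[0,1]$ and $\xi_i\sim\mathcal N(0,I_E)$. Compute
>      $$Z_i=\sum_{l=1}^3\alpha_{il}\,h(x+rX_l)-t_i\nu r\,y+\nu^2r\,\xi_i,\qquad\zeta_k=\sum_{i=1}^\Delta\nabla q_i(Z_i),$$
>      and set $y\leftarrow y+\Pi(p/c+\zeta_k)$.
>    - Set $p\leftarrow p+\frac c{K_j}\sum_k\zeta_k$.
> 4. **Return** $\hat g=p_0$, the block $0$ of $p$.

The next result does not use convexity.

**Theorem 2 (Gradients without the chain rule).** *Let $K\ge1$, $\gamma>0$, $0<\delta\le M$ and $J=\lceil\log_2(2M/\delta)\rceil$. There is $\nu>0$, depending only on $K,\delta,\ell,M,\Delta$ and the widths, such that for every $(\ell,M)$-stable network and every $\theta$,*
$$\|\mathbb E\hat g-\nabla f^\gamma(\theta)\|\le\delta,\qquad\big(\mathbb E\|\hat g-\nabla f^\gamma(\theta)\|^2\big)^{1/2}\le s_\gamma+3\ell M^2\sqrt{\Delta/K}+\delta,$$
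*where $s_\gamma^2=\mathbb E\|\nabla f(\theta+\gamma X)-\nabla f^\gamma(\theta)\|^2$. Algorithm 1 takes time $O\big(K+\ell^2M^2\Delta^2\log(2M/\delta)\big)$.*

The proof is in Appendix B. It has three ingredients.

**Normal vectors.** At the random scale $r$, the map $h$ is nearly affine around $x$, with some linear part $A$. The desired gradient is $A^\top p$ for the initial $p$. The residuals stay small along the trajectories, so on average their gradients are orthogonal to the range of $A$. Adding probes to $p$ thus preserves $A^\top p$ in expectation. Once $\Pi p$ has been cancelled, $A^\top p=p_0$.

**Choice of the probes.** Stability forces the residuals to grow when hidden activations are moved off a trajectory. Probing along $-y$, where $y$ is the part of $p$ not yet cancelled, therefore gives a normal vector that points against $y$. Each sweep halves the root mean square of $|p|$. Jacobians of different layers are never multiplied.

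**Parallel computation.** The trajectories do not depend on $y$, so they are streamed through the pipeline beforehand. All units then work simultaneously on each probe. The coefficients $\alpha_i$ decorrelate the errors of the $\Delta$ layers using only three trajectories. This makes the variance linear in $\Delta$ instead of quadratic.

### 4.3 Convergence rate

**Theorem 3 (Upper bound).** *Let $0<\varepsilon\le MR$. Set $T_\varepsilon=\lceil(RL/\varepsilon)^2\rceil$ under (A1) and $T_\varepsilon=\lceil\sqrt{\beta R^2/\varepsilon}\,\rceil$ under (A2). On $(\ell,M)$-stable networks of any widths, stochastic gradient descent (accelerated under (A2)) with the estimates of Algorithm 1 reaches precision $\varepsilon$ in time*
$$O\Big(\frac{\ell^2\Delta M^4R^2}{\varepsilon^2}+T_\varepsilon\,\ell^2M^2\Delta^2\log\frac{2MR}\varepsilon\Big).\tag{4}$$

The proof is in Appendix C. For $\ell=2$ and under the hypotheses of Theorem 1, the optimal dimension-free time is therefore
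$$\Theta\big(\Delta M^4R^2/\varepsilon^2\big)\qquad\text{whenever}\qquad T_\varepsilon\,\Delta\log\frac{2MR}{\varepsilon}\le\Big(\frac{MR}\varepsilon\Big)^2 .$$
Under (A2), this condition holds for all small enough $\varepsilon$. Under (A1), it holds when $L\lesssim M/\sqrt{\Delta\log(2MR/\varepsilon)}$. For larger $L$ our bounds do not match, and they differ by a factor $O(\Delta\log(2MR/\varepsilon))$.

When the condition holds, Theorem 1 shows that a procedure with one active unit at a time is slower by a factor $\Omega(\Delta)$. This contrasts with [1], where the chain rule is available and smooth objectives gain nothing from pipelining.

## 5 Conclusion

When the chain rule fails, exact access to the layers of a stable network is worth as much as a stochastic gradient oracle with variance of order $\Delta M^4$ per unit of time. The depth enters the leading term, but only linearly.

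These are statements about oracle complexity. The hard layers oscillate at infinitely many scales, and PPRP uses perturbations far below machine precision. The main open question is whether the $\Delta^2$ cost of a sweep is necessary, as it accounts for most of the gap left under (A1).

# Supplementary material

## A Proof of Theorem 1

### A.1 Hiding a linear form

Let $a_1,\dots,a_n\in\mathbb R^d$ be unit vectors with mean $\bar a$, and let $b_1,\dots,b_n\in[0,1)$ be offsets. For $r>0$, define
$$\mu_r(x)=\sup\Big\{t\in\mathbb R:\ \sum_{j=1}^n\Big\lfloor\frac{\langle a_j,x\rangle-t}r+b_j\Big\rfloor\ge0\Big\}.$$
The sum is non-increasing in $t$ and differs from $n(\langle\bar a,x\rangle-t)/r$ by less than $n$. Hence
$$|\mu_r(x)-\langle\bar a,x\rangle|\le r.\tag{5}$$
As a function of the numbers $\langle a_j,x\rangle$, $\mu_r$ is non-decreasing and commutes with adding a common constant. It is therefore $1$-Lipschitz for the sup norm, and so $1$-Lipschitz in $x$.

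Call $j$ *active* at $(r,x)$ if the argument of its floor is an integer at $t=\mu_r(x)$. Some index is active, since the sum jumps there. The inactive floors are constant near $(x,\mu_r(x))$. This gives the following property.

**(G)** *Near $x$, the function $\mu_r$ is determined by the active set, the values of the $n$ floors at $(x,\mu_r(x))$, and the pairs $(a_j,b_j)$ for active $j$.*

**Lemma 1.** *There is a $1$-Lipschitz function $g:\mathbb R^d\times\mathbb R\to\mathbb R$ such that:*

1. *$g(x,0)=\langle\bar a,x\rangle/2$ for all $x$.*
2. *At every $(x,0)$, $g$ is not differentiable and its Clarke subdifferential is the unit ball.*
3. *Near a point $(x,s)$ with $s\ne0$, $g$ is determined by the germs of $\mu_r$ at $x'$ for at most four pairs $(r,x')$. These pairs involve at most two points $x'$ and depend only on $(x,s)$.*

*Proof.* Set $G(x,s)=\mu_{|s|/3}(x)$ when $|s|\in2^{\mathbb Z}$, interpolate linearly in $|s|$ between consecutive powers of two, and set $G(x,0)=\langle\bar a,x\rangle$. By (5), $G$ is continuous and $1$-Lipschitz in $s$. It is $1$-Lipschitz in $x$, hence $\sqrt2$-Lipschitz.

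For each integer $k\ge0$ and each *center* $c\in4^{-k}(\mathbb Z^d\times\{1\})$, let $\rho_c=4^{-k-1}$ and
$$C_c(u)=G(c)+\rho_c/2-2\|u-c\|.$$
The closed balls $B(c,\rho_c)$ are disjoint, avoid the hyperplane $s=0$, and are locally finite away from it. We have $C_c(u)<G(u)$ if $\|u-c\|\ge\rho_c$, and $C_c(u)>G(u)$ if $\|u-c\|\le\rho_c/8$. Define $g=\frac12\max\{G,\sup_cC_c\}$. This function is $1$-Lipschitz and satisfies item 1.

On $B(c,\rho_c/8)$ we have $g(u)=g(c)-\|u-c\|$, and the gradients of this function cover the unit sphere. For each $k$, some center lies within $(1+\sqrt d)4^{-k}$ of $(x,0)$. So the Clarke subdifferential at $(x,0)$ is the unit ball. Also, $g(c+v)+g(c-v)-2g(c)=-4^{-k}/16$ when $\|v\|=\rho_c/8$. Differentiability at $(x,0)$ would make this $o(4^{-k})$. This proves item 2.

Near a point with $s\neq0$, $g$ involves only $G$ and at most one cone $C_c$. The germ of $G$ uses at most three scales, and the value $G(c)$ uses one. This proves item 3. ∎

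### A.2 The network

Let $\kappa=2^k$ be the largest power of two not exceeding $M/4$, so that $\kappa>M/8$. Set
$$\Delta'=\Delta-2k-2\ge\frac\Delta2,\qquad n=\Big\lfloor\frac{\Delta'\kappa^4R^2}{14400\,\varepsilon^2}\Big\rfloor,\qquad\sigma^2=\frac{\Delta'}{4n},\qquad B=10\sigma .$$
The assumption on $\varepsilon$ gives $n\ge1$, and then
$$60\varepsilon\le\kappa^2R\sigma\le85\varepsilon,\qquad2B\kappa\le1.\tag{6}$$

For $i\le\Delta'$ and $j\le n$, draw independently $a_{ij}$ uniform on the unit sphere and $b_{ij}$ uniform in $[0,1)$. Let $g_i$ be the function of Lemma 1 for $(a_{ij},b_{ij})_j$. Let $\psi(\theta)=\|\theta\|^2/(2R)$ for $\|\theta\|\le R$ and $\psi(\theta)=\|\theta\|-R/2$ otherwise. This function is convex, $1$-Lipschitz and $1/R$-smooth. The layers are, in order:

- $k$ layers $x\mapsto2x$;
- the *embedding* $x\mapsto(x,\,0,\,B\kappa\,\psi(x/\kappa))$;
- $\Delta'$ *hard layers* $(x,s,m)\mapsto(x,\,0,\,m-g_i(x,s))$;
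- the projection $(x,s,m)\mapsto m$;
- $k$ layers $m\mapsto2m$.

All of them are $2$-Lipschitz, and only the hard layers are random. With $S_i=\frac1{2n}\sum_{i'\le i}\sum_ja_{i'j}$ and $S=S_{\Delta'}$, the objective is
$$f(\theta)=\kappa^2\big(B\psi(\theta)-\langle S,\theta\rangle\big).$$

Expanding the norms gives $\mathbb E\|S\|^2=\sigma^2$ and $\mathbb E\|S\|^4\le3\sigma^4$. By Doob's inequality, the event $\mathcal G=\{\max_i\|S_i\|\le B\}$ fails with probability at most $3\cdot10^{-4}$.

On $\mathcal G$ the network belongs to the class of the theorem. Indeed, by (6), $f$ is convex, $1700\varepsilon/R$-Lipschitz and $850\varepsilon/R^2$-smooth, and it is minimized at $RS/B$. For stability there are three cases.

- A sub-network that starts at or before the embedding is $\kappa$-Lipschitz in its $x$-output and $2B\kappa^2$-Lipschitz in its $m$-output. By (6), it is $2\kappa$-Lipschitz.
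- A sub-network that starts at a hard layer has $s=0$ after this first, $2$-Lipschitz, layer. The following hard layers compose to a map $(x,m)\mapsto(x,m-\langle S_{i'}-S_i,x\rangle)$ of norm at most $1+2B\le2$. The remaining layers contribute at most $\kappa$. The total is at most $4\kappa\le M$.
- A sub-network that starts later is $\kappa$-Lipschitz.

### A.3 What the passes reveal

We may fix the internal randomness of the procedure and order simultaneous passes arbitrarily. Suppose it makes at most
$$P=\Delta'\min\{n/16,\ d/32\}$$
passes on hard layers. A pass on hard layer $i$ *exposes* the indices $(i,j)$ that are active at one of the pairs in item 3 of Lemma 1. A pass with $s=0$ exposes none.

**Step 1: almost surely, each pass exposes at most four new indices.** Condition on all the vectors $a_{ij}$. Label each pass with its unit, its active sets and its floor values. There are countably many labels. Fix a sequence of labels for the earlier passes. By (G), on the event that this sequence occurs, the next query is a function of the offsets of the exposed indices alone.

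If two unexposed indices $(i,j)\ne(i,j')$ are both active at one of its pairs $(r,x')$, then
$$b_{ij}-b_{ij'}+\langle a_{ij}-a_{ij'},x'\rangle/r\in\mathbb Z .$$
This has probability zero by Fubini's theorem. A countable union shows that each of the four pairs contributes at most one new index.

**Step 2: the conditional variance of $S$ stays large.** Consider an observer who knows all offsets. At each pass on hard layer $i$, the observer first learns $\langle a_{ij},x'\rangle$ for every $j$ and for the at most two relevant points $x'$. If $s=0$, the relevant point is the queried $x$. These numbers determine the exposed indices, and the observer then learns the corresponding vectors $a_{ij}$.

By Lemma 1 and (G), this information determines the value, the Clarke Jacobian and any derivative returned by the pass. The output of the procedure is thus measurable with respect to the observer's final $\sigma$-field $\mathcal F$.

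Let $V_i$ be the span of the relevant points for layer $i$. Each observation is a linear measurement of a single vector $a_{ij}$, chosen on the basis of earlier observations. By induction and rotation invariance, the vectors remain conditionally independent. Moreover, each unexposed $a_{ij}$ has a known projection on $V_i$ and an orthogonal part uniform on a sphere of $V_i^\perp$. Its conditional mean is that projection.

When a direction is added to $V_i$ while $\dim V_i<d/2$, the new squared coordinate of an unexposed vector has conditional mean at most $2/d$. If the final dimension exceeds $d/2$, we bound the squared projection by $1\le2\dim V_i/d$. Since $\sum_i\dim V_i\le2P$, Step 1 gives
$$\sum_{i,j}\mathbb E\big\|\mathbb E[a_{ij}\mid\mathcal F]\big\|^2\le4P+\frac{4n}d\sum_i\mathbb E\dim V_i\le4P+\frac{8nP}d\le\frac{\Delta'n}2 .$$
Conditional variances add, so every $\mathcal F$-measurable vector $\hat S$ satisfies
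$$\mathbb E\|\hat S-S\|^2\ge\frac1{4n^2}\cdot\frac{\Delta'n}2=\frac{\sigma^2}2.\tag{7}$$

**Step 3: conclusion.** Let $\theta$ be the output, $\theta'$ its projection on the ball of radius $R$, and $\hat S=B\theta'/R$. On $\mathcal G$, $f$ is radially non-decreasing outside this ball, so
$$f(\theta)-f(\theta^*)\ge f(\theta')-f(\theta^*)=\frac{\kappa^2R}{2B}\|\hat S-S\|^2 .$$
Since $\|\hat S\|\le B$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\|\hat S-S\|^2\mathbf 1_{\mathcal G^c}\big]\le2B^2\,\mathbb P(\mathcal G^c)+2\sqrt{3\sigma^4\,\mathbb P(\mathcal G^c)}\le0.12\,\sigma^2 .$$
Together with (6) and (7), this yields
$$\mathbb E\big[(f(\theta)-f(\theta^*))\mathbf 1_{\mathcal G}\big]\ge0.019\,\kappa^2R\sigma\ge1.14\,\varepsilon .$$
After averaging over its internal randomness, the procedure therefore fails on some network of the class.

A successful procedure must thus be allowed more than $P$ passes on the $\Delta'$ hard layers, which takes time more than $\min\{n/16,d/32\}$. Since $n=\Theta(\Delta M^4R^2/\varepsilon^2)$ and $\Delta'\ge\Delta/2$, Theorem 1 follows. ∎

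For Remark 1, take $\Delta'=1$ and $\kappa$ so large that $n\ge d$. Use the two layers $\theta\mapsto(\theta,0)$ and $(x,s)\mapsto\kappa^2(B\psi(x)-g_1(x,s))$. The formula for $f$ and Section A.3 apply unchanged.

## B Proof of Theorem 2

In this appendix, $O(\cdot)$ hides constants that depend only on $K,J,\ell,M,\Delta$ and the widths. They affect the choice of $\nu$ but not the running time.

We first record a consequence of stability. Let $F_{ij}=f_j\circ\dots\circ f_{i+1}$, with $F_{jj}=\mathrm{id}$. For every $z\in E$,
$$z_j-h_j(z_0)=\sum_{i=1}^j\big[F_{ij}(z_i)-F_{ij}(f_i(z_{i-1}))\big],\qquad\text{so}\qquad\|z_j-h_j(z_0)\|\le M\,Q(z).\tag{8}$$

### B.1 The trajectory map is flat at a random scale

Given $(x,r)$, define
$$\bar z=\mathbb E_Xh(x+rX),\qquad A=\mathbb E_XDh(x+rX),\qquad e(X)=h(x+rX)-\bar z-rAX .$$
Here $Dh$ exists almost everywhere by Rademacher's theorem. The blocks of $A$ satisfy $A_0=I$, $\|A_j\|\le M$ and $A_\Delta^\top=\nabla f^r(x)$. Call $(x,r)$ *flat* if $\mathbb E_X\|e(X)\|^2\le\nu^6r^2$.

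**Lemma 2.** *The pair drawn in step 1 of Algorithm 1 is flat with probability $1-O(\nu)$.*

*Proof.* Expand $H(Y)=h(\theta+\gamma Y)$ in Hermite polynomials, and let $w_m$ be the squared $L^2$ norm of its part of degree $m$. Then
$$\sum_mm\,w_m=\mathbb E\|DH\|_F^2\le\gamma^2d(\Delta+1)M^2 .$$

Fix $u=r^2/\gamma^2$. Write $x+rX=\theta+\gamma Y$ with $Y=\sqrt{1-u}\,X_0+\sqrt u\,X$. Mehler's formula, applied to $H$ and $DH$, gives
$$\mathbb E\|\bar z\|^2=\sum_mw_m(1-u)^m,\qquad\mathbb E\|rAX\|^2=\sum_mw_m\,mu(1-u)^{m-1}.$$
By Gaussian integration by parts, $\bar z+rAX$ is the orthogonal projection of $h(x+rX)$ on the affine functions of $X$. Hence
$$\mathbb E\|e\|^2=\sum_{m\ge1}w_m\big[1-(1-u)^m-mu(1-u)^{m-1}\big].$$

The bracket divided by $u^2$ is the derivative of $-(1-(1-u)^m)/u$, so its integral over $(0,1)$ is $m-1$. Therefore
$$\int_0^1\frac{\mathbb E\|e\|^2}{r^2}\,\frac{du}u\le d(\Delta+1)M^2 .$$
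In the algorithm, $u=e^{-U}$ has density at most $\nu^7/u$. Markov's inequality concludes. ∎

### B.2 One probe

**Lemma 3.** *Let $\zeta$ be the result of a probe with a fixed vector $y$ such that $y_0=0$ and $\|y\|=O(1)$. Then $\|\zeta\|\le2\ell\sqrt\Delta$ almost surely. If $(x,r)$ is flat, then also:*

- *(a) $\mathbb E\langle\zeta,y\rangle\le-\max_j\|y_j\|/M+O(\nu)$;*
- *(b) $\|\mathbb E A^\top\zeta\|=O(\nu)$;*
- *(c) $\mathbb E\|A^\top\zeta\|^2\le4\ell^2M^2\Delta+O(\nu)$.*

*Proof.* Each $Z_i$ has a density, so (3) applies almost surely. The blocks $\omega$ of the $\Delta$ terms form a vector of norm $\sqrt\Delta$. The other blocks form a vector of norm at most $\ell\sqrt\Delta$. This bounds $\|\zeta\|$.

Let $Y_i=\sum_l\alpha_{il}X_l$, which is a standard Gaussian vector. Since $\sum_l\alpha_{il}=1$, the point $\bar Z_i=\sum_l\alpha_{il}h(x+rX_l)$ satisfies
$$\bar Z_i=\bar z+rAY_i+\sum_l\alpha_{il}\,e(X_l).$$
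By flatness, $\bar Z_i$ is within expected distance $O(\nu^3r)$ of both $\bar z+rAY_i$ and $h(x+rY_i)$. Write $w=-\nu ry$.

*(a)* Apply the fundamental theorem of calculus in $t_i$ to the Gaussian smoothing of the $2\ell$-Lipschitz function $q_i$. Since $q_i\circ h=0$,
$$\mathbb E\langle\nabla q_i(Z_i),w\rangle=\mathbb E\big[q_i(\bar Z_i+w+\nu^2r\xi_i)-q_i(\bar Z_i+\nu^2r\xi_i)\big]=\mathbb E\,q_i\big(h(x+rY_i)+w\big)+O(\nu^2r).$$
All the $Y_i$ have the same law. Summing over $i$ and using (8) with $w_0=0$, we get
$$\mathbb E\langle\zeta,w\rangle=\mathbb E\,Q\big(h(x+rX)+w\big)+O(\nu^2r)\ge\max_j\|w_j\|/M-O(\nu^2r).$$
Dividing by $-\nu r$ gives (a).

*(b)* Let $\tilde Z_i=\bar z+rAY_i+t_iw+\nu^2r\xi_i$. Given the $X_l$ and the $t_i$, the tuples $(Z_i)_i$ and $(\tilde Z_i)_i$ are Gaussian with the same covariance $\nu^4r^2I$. Their means differ by $O(\nu^3r)$ on average. Their laws are thus at total variation distance $O(\nu)$. As $\zeta$ is a bounded function of the tuple, it suffices to prove (b) and (c) with $\tilde Z_i$ in place of $Z_i$.

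Define the smooth Lipschitz function
$$\varphi_i(Y)=r^{-1}\,\mathbb E_{t_i,\xi_i}\,q_i\big(\bar z+rAY+t_iw+\nu^2r\xi_i\big).$$
Then $\nabla\varphi_i(Y_i)=\mathbb E[A^\top\nabla q_i(\tilde Z_i)\mid X_1,X_2,X_3]$. Comparing with $q_i(h(x+rY))=0$ gives
$$0\le\varphi_i(Y)\le2\ell\|e(Y)\|/r+O(\nu),$$
so $\varphi_i(Y_i)$ has $L^2$ norm $O(\nu)$. Gaussian integration by parts yields $\mathbb E\nabla\varphi_i(Y_i)=\mathbb E[Y_i\varphi_i(Y_i)]=O(\nu)$. This proves (b).

*(c)* By (3), $\|A^\top\nabla q_i\|\le\|A_i\|+\ell\|A_{i-1}\|\le2\ell M$. The diagonal terms of $\mathbb E\|A^\top\zeta\|^2$ therefore sum to at most $4\ell^2M^2\Delta$.

For $i\ne j$, the terms $i$ and $j$ are independent given the $X_l$. Their expected inner product is thus $\mathbb E\langle\nabla\varphi_i(Y_i),\nabla\varphi_j(Y_j)\rangle$. Let $\rho=\langle\alpha_i,\alpha_j\rangle\in[-\frac13,1)$, which depends only on $i,j,\Delta$. Write $Y_i=\rho Y_j+\sqrt{1-\rho^2}\,Y'$ with $Y'$ standard Gaussian and independent of $Y_j$. Integration by parts in $Y'$ gives
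$$\mathbb E[\nabla\varphi_i(Y_i)\mid Y_j]=(1-\rho^2)^{-1/2}\,\mathbb E[Y'\varphi_i(Y_i)\mid Y_j],$$
whose $L^1$ norm is $O(\nu)$. Since $\nabla\varphi_j$ is bounded, each cross term is $O(\nu)$. ∎

### B.3 The sweeps

Let $p^j$ be the value of $p$ after $j$ sweeps, kept constant if the loop stops early, and let $c_j=M|p^j|$. Each increment of $y$ has norm at most $1/M+2\ell\sqrt\Delta\le3\ell\sqrt\Delta$. Hence $y$, $p^j$ and $\hat g$ are $O(1)$ almost surely, whether or not $(x,r)$ is flat. We now condition on a flat pair.

**The hidden blocks contract.** During sweep $j$ we have $y_0=0$, so
$$\langle y,p^j/c_j\rangle\le\max_i\|y_i\|/M .$$
By Lemma 3(a), the inner product of $y$ with its next increment has conditional mean at most $O(\nu)$. At the end of the sweep, therefore,
$$\mathbb E\big[\|y\|^2\mid p^j\big]\le9\ell^2\Delta K_j+O(\nu).$$
At that time $\Pi p^{j+1}=c_jy/K_j$. Using $|p|^2\le\Delta\|\Pi p\|^2$ and $K_j\ge K_*$, we obtain
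$$\mathbb E\big[|p^{j+1}|^2\mid p^j\big]\le\Big(\frac{9\ell^2M^2\Delta^2}{K_j}+O(\nu)\Big)|p^j|^2\le\frac14|p^j|^2$$
for small $\nu$. Since $|p^0|=1$, it follows that $\mathbb E|p^j|^2\le4^{-j}$.

**The gradient is preserved.** We have $A^\top p^0=\nabla f^r(x)$ and $A_0=I$, so
$$\hat g-\nabla f^r(x)=A^\top(p^J-p^0)-A^\top\Pi p^J.\tag{9}$$
The last term has norm at most $M|p^J|$, hence $L^2$ norm at most $M2^{-J}\le\delta/2$.

The first term is the sum over all probes of the vectors $(c_j/K_j)A^\top\zeta$. These are bounded, and by Lemma 3(b) each has conditional mean $O(\nu)$ given the past. The mean of the sum and the cross terms of its second moment are thus $O(\nu)$. By Lemma 3(c) and $K_j\ge K2^{-j}$,
$$\mathbb E\|A^\top(p^J-p^0)\|^2\le\sum_{j<J}\frac{M^24^{-j}}{K_j}\,4\ell^2M^2\Delta+O(\nu)\le\frac{8\ell^2M^4\Delta}K+O(\nu).$$

**Removing the conditioning.** By Lemma 2 and boundedness, non-flat pairs change the first two moments of (9) by $O(\nu)$. Given $r$, the vector $x+rX$ has law $\mathcal N(\theta,\gamma^2I)$. Hence $\nabla f^r(x)$ has mean $\nabla f^\gamma(\theta)$ and, by Jensen's inequality, variance at most $s_\gamma^2$. Both bounds of Theorem 2 follow for small enough $\nu$.

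**Running time.** There are at most $N=\sum_{j<J}K_j\le2K+J(K_*+1)$ probes. Their $3N$ trajectories are pipelined in time $3N+\Delta-1$. Each probe then takes two units of time, by (3). The total is at most $5N+\Delta$. ∎

## C Proof of Theorem 3

We use two standard results. Let $F$ be convex, and suppose unbiased gradient estimates with mean squared error at most $V$ are available. After $T$ estimates, the following methods return a point of the ball of radius $R$ whose expected error over that ball is:

- $O\big(R\sqrt{(L^2+V)/T}\big)$ for projected stochastic gradient descent, if $F$ is $L$-Lipschitz [18];
- $O\big(\beta R^2/T^2+R\sqrt{V/T}\big)$ for the accelerated method, if $F$ is $\beta$-smooth [19].

It suffices to reach precision $O(\varepsilon)$ and then rescale $\varepsilon$. Set
$$T=T_\varepsilon,\qquad V=\frac{T\varepsilon^2}{R^2},\qquad K=\Big\lceil\frac{\ell^2M^4\Delta}V\Big\rceil,\qquad\pi=\frac\varepsilon{MRT}\le1,\qquad\delta=\sqrt{\pi V}.$$
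Then $M/\delta=(MR/\varepsilon)^{3/2}\ge1$.

Take $F=f^\gamma$, which inherits (A1) or (A2). Choose $\gamma$ with $\gamma M\sqrt d\le\varepsilon$, so that $|F-f|\le\varepsilon$. Under (A2), also require $\beta^2\gamma^2d\le V$, which gives $s_\gamma^2\le V$. Under (A1), we have $s_\gamma^2\le L^2\le V$. By Theorem 2, the estimate at any $\theta$ has mean squared error at most $25V$ and a bias $b(\theta)$ of norm at most $\delta$.

For the analysis only, consider a modified oracle that subtracts $b(\theta)/\pi$ from the estimate with probability $\pi$, independently of everything else. It is unbiased, with mean squared error at most $50V+2\delta^2/\pi=52V$. With this oracle, the results above give expected error $O(\varepsilon)$.

The true and modified runs coincide with probability at least $1-T\pi$, and $F$ varies by at most $2MR$ on the ball. Their expected errors therefore differ by at most $2MRT\pi=2\varepsilon$. Since $\theta^*$ lies in the ball, the true run reaches precision $O(\varepsilon)$ for $f$.

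By Theorem 2, the total time is $T\cdot O\big(K+\ell^2M^2\Delta^2\log(2MR/\varepsilon)\big)$, which is (4). ∎
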